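# A Short Proof of the Tensor Reduction Error Bounds – Traces and a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Huang and Luo bounded the least squared error of a Tucker factorization of a real tensor, with unrestricted core, from above and below by sums of discarded covariance eigenvalues. The standard proof splits the residual into orthogonal tensors, converts each into a matrix truncation error, and invokes the Eckart-Young theorem. Here we prove the same bounds without these steps. The upper bound holds because the trace of each covariance matrix is the sum of the eigenvalues retained from the previous one. The lower bound holds because $m-1$ homogeneous linear equations in $m$ unknowns have a nonzero solution. Beyond this, the proof uses only orthonormal eigenbases and Bessel's inequality. It covers tensors of every order and the D-1 factorization, with or without orthogonality constraints on the factors.

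## 1. Introduction

Tucker factorization [17] compresses a tensor into a small core and one factor matrix per index. For matrices, the least possible error is given by the Eckart-Young theorem [6]. For tensors one settles for bounds. De Lathauwer *et al.* [3] bounded the error of the truncated high order SVD (HOSVD) using the covariance matrices of the unreduced tensor. Ding and Ye [5] analyzed the two-factor case through traces of covariance matrices. Ding, Huang and Luo [4] stated two-sided bounds in which each covariance matrix is formed after the preceding indices have been reduced. Their Theorem 1 is the subject of this paper.

The argument in [4] rests on two auxiliary results whose proofs are omitted there. A complete proof follows from the analysis of the sequentially truncated HOSVD by Vannieuwenhoven *et al.* [18] and Hackbusch [10, §10.1.2], together with the Eckart-Young theorem. This is the simplest earlier proof we know. Its central step, an orthogonal splitting of the residual, is still the usual tool [1, 12, 14].

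We show that the theorem needs neither the splitting nor any prior result on optimal matrix approximation. The bounds are those of [4] and the tools are classical; the contribution is the shorter route. It has three parts:

1) The upper bound is read off from the definitions of the covariance matrices by taking traces. No intermediate tensor is formed.

2) The lower bound is proved directly for an arbitrary factorization, by a dimension count. No factor is orthonormalized and no subproblem is optimized.

3) The same argument proves the extensions stated in [4], to any number of factors and to the D-1 factorization.

In §4 we compare the proofs step by step and credit the ingredients.

## 2. Error bounds for tensor factorization

All arrays are real, and $\|\cdot\|^2$ is the sum of the squared entries. Eigenvalues of a symmetric matrix are listed in nonincreasing order, with an orthonormal basis of eigenvectors in the same order. Ties may be broken in any way.

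### 2.1. 2D tensor

Let $X$ be an $n\times N$ matrix, let $k\le n$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XX^T$. The Eckart-Young theorem says that

$$\min_{A\in\mathbb R^{n\times k},\;Y\in\mathbb R^{k\times N}}\|X-AY\|^2=\sum_{m>k}\lambda_m. \tag{1}$$

We do not assume Eq.(1). It is the case $k_2=n_2$, $k_3=n_3=1$ of the theorem proved next.

### 2.2. 3D tensor

Let $X\in\mathbb R^{n_1\times n_2\times n_3}$ and $1\le k_t\le n_t$. For factors $A,B,C$ of sizes $n_1\times k_1$, $n_2\times k_2$, $n_3\times k_3$ and a core $S\in\mathbb R^{k_1\times k_2\times k_3}$, put

$$J(A,B,C,S)=\sum_{ijk}\Big(X_{ijk}-\sum_{pqr}A_{ip}B_{jq}C_{kr}S_{pqr}\Big)^2. \tag{2}$$

Let $J^{opt}$ be the infimum of $J$. The factors may be left free or required to have orthonormal columns; the proof covers both conventions.

As in [4], define three symmetric matrices in turn:

$$F_{ii'}=\sum_{jk}X_{ijk}X_{i'jk}, \tag{3}$$

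$$G_{jj'}=\sum_{ii'k}X_{ijk}X_{i'j'k}\,(UU^T)_{ii'}, \tag{4}$$

$$H_{kk'}=\sum_{ii'jj'}X_{ijk}X_{i'j'k'}\,(UU^T)_{ii'}(VV^T)_{jj'}. \tag{5}$$

Here $\mathbf u_m,\mathbf v_m,\mathbf w_m$ denote the eigenvectors of $F,G,H$, and

$$U=(\mathbf u_1,\dots,\mathbf u_{k_1}),\qquad V=(\mathbf v_1,\dots,\mathbf v_{k_2}),\qquad W=(\mathbf w_1,\dots,\mathbf w_{k_3}).$$

The eigenvalues are $\lambda^F_m,\lambda^G_m,\lambda^H_m$.

**Theorem 1** (Ding, Huang and Luo [4]) *For every real $X$ and all $1\le k_t\le n_t$,*

$$\sum_{m=k_1+1}^{n_1}\lambda_m^F\;\le\;J^{opt}\;\le\;\sum_{m=k_1+1}^{n_1}\lambda_m^F+\sum_{m=k_2+1}^{n_2}\lambda_m^G+\sum_{m=k_3+1}^{n_3}\lambda_m^H .$$

**Remark 1** *Permuting the indices of $X$ together with the sizes $k_t$ leaves $J^{opt}$ unchanged. So the theorem applies with the indices taken in any order.*

The proof follows.

**A) Upper bound by traces.**

Take the core $M_{pqr}=\sum_{ijk}X_{ijk}U_{ip}V_{jq}W_{kr}$.

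**Proposition 2** *$J(U,V,W,M)$ equals the upper bound in Theorem 1.*

*Proof.* Sum the diagonal of Eq.(4), the diagonal of Eq.(5), and the squared entries of $M$. Comparing the results with Eqs.(3,4,5), respectively, gives

$$\begin{aligned}
\operatorname{tr}G&=\sum_{ii'}(UU^T)_{ii'}F_{ii'}=\sum_{m\le k_1}\lambda^F_m,\\
\operatorname{tr}H&=\sum_{jj'}(VV^T)_{jj'}G_{jj'}=\sum_{m\le k_2}\lambda^G_m,\\
\|M\|^2&=\sum_{kk'}(WW^T)_{kk'}H_{kk'}=\sum_{m\le k_3}\lambda^H_m,
\end{aligned} \tag{6}$$

where we used $\mathbf u_m^TF\mathbf u_m=\lambda_m^F$, and likewise for $G$ and $H$. A trace is the sum of all the eigenvalues, and $\operatorname{tr}F=\|X\|^2$. So the three sums of discarded eigenvalues add up to

$$(\operatorname{tr}F-\operatorname{tr}G)+(\operatorname{tr}G-\operatorname{tr}H)+(\operatorname{tr}H-\|M\|^2)=\|X\|^2-\|M\|^2. \tag{7}$$

The $M_{pqr}$ are the inner products of $X$ with the orthonormal tensors $\mathbf u_p\otimes\mathbf v_q\otimes\mathbf w_r$. Expanding the square therefore gives the same value:

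$$J(U,V,W,M)=\Big\|X-\sum_{pqr}M_{pqr}\,\mathbf u_p\otimes\mathbf v_q\otimes\mathbf w_r\Big\|^2=\|X\|^2-\|M\|^2.\qquad\square \tag{8}$$

**B) Lower bound by a dimension count.**

**Proposition 3** *For all $A,B,C,S$, we have $J(A,B,C,S)\ge\sum_{m>k_1}\lambda_m^F$.*

*Proof.* Regard $X$ as a matrix with row index $i$ and column index $(j,k)$. Then $F=XX^T$, and $J=\|X-AY\|^2$ with $Y_{p,(j,k)}=\sum_{qr}B_{jq}C_{kr}S_{pqr}$.

For $m=k_1+1,\dots,n_1$ in turn, choose a unit vector

$$\mathbf z_m\in\operatorname{span}(\mathbf u_1,\dots,\mathbf u_m)$$

orthogonal to the $k_1$ columns of $A$ and to the $m-1-k_1$ vectors already chosen. This is possible, since it imposes $m-1$ homogeneous linear conditions on a space of dimension $m$. Then

$$\|X-AY\|^2\;\ge\;\sum_{m>k_1}\|\mathbf z_m^T(X-AY)\|^2\;=\;\sum_{m>k_1}\mathbf z_m^TF\mathbf z_m\;\ge\;\sum_{m>k_1}\lambda_m^F. \tag{9}$$

The first step is Bessel's inequality for each column. The second uses $\mathbf z_m^TA=0$. The third holds because $\mathbf z_m^TF\mathbf z_m$ is an average of $\lambda_1^F,\dots,\lambda_m^F$, with weights $(\mathbf u_p^T\mathbf z_m)^2$. □

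**C) Proof of Theorem 1.**

The factors $U,V,W$ have orthonormal columns, so they are admissible under either convention, and Proposition 2 gives the right inequality. Proposition 3 holds for every factorization and gives the left one. □

**Remark 2** *The core is unrestricted, as it is in the construction of [4, Eq.(17)]. That paper also mentions diagonal cores. Proposition 3 applies to them, but the upper bound is false for them.*

To see this, take all $k_t=n_t=2$, so that the upper bound is zero. Let the two slices of $X$ be the identity and a rotation by $90^\circ$. If a tensor with slices $Z_1,Z_2$ is close to $X$, then $Z_1$ is invertible and $Z_2Z_1^{-1}$ has nonreal eigenvalues. A diagonal core gives $Z_k=AD_kB^T$ with $D_k$ real and diagonal, so $Z_2Z_1^{-1}=AD_2D_1^{-1}A^{-1}$ would have real eigenvalues. Hence the infimum over diagonal cores is positive.

### 2.3. 4D and higher tensors

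Let $X\in\mathbb R^{n_1\times\cdots\times n_D}$. Define $J$ and $J^{opt}$ as in Eq.(2), with $D$ factors of sizes $n_t\times k_t$ and an unrestricted core. For $t=1,\dots,D$ in turn, put

$$F^{(t)}_{aa'}=\sum X_{i_1\cdots i_{t-1}\,a\,i_{t+1}\cdots i_D}\;X_{i'_1\cdots i'_{t-1}\,a'\,i_{t+1}\cdots i_D}\prod_{s<t}(U_sU_s^T)_{i_si'_s}, \tag{10}$$

where the sum is over all indices except $a,a'$. Let $U_t$ consist of the first $k_t$ eigenvectors of $F^{(t)}$, and let $T_t$ be the sum of its last $n_t-k_t$ eigenvalues.

**Theorem 4** *For every real tensor of order $D$ and all $1\le k_t\le n_t$,*

$$T_1\le J^{opt}\le T_1+\cdots+T_D.$$

*Proof.* Take the core $M_{p_1\cdots p_D}=\sum_{i_1\cdots i_D}X_{i_1\cdots i_D}\prod_s(U_s)_{i_sp_s}$. Put $\tau_t=\operatorname{tr}F^{(t)}$ for $t\le D$ and $\tau_{D+1}=\|M\|^2$. As in Eq.(6), the definitions give

$$\tau_{t+1}=\sum_{aa'}(U_tU_t^T)_{aa'}F^{(t)}_{aa'}=\tau_t-T_t .$$

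Hence $\sum_tT_t=\|X\|^2-\|M\|^2$, which is $J(U_1,\dots,U_D,M)$ as in Eq.(8). The proof of Proposition 3, with column index $(i_2,\dots,i_D)$, gives the lower bound. □

## 3. D-1 tensor factorization

In the D-1 factorization of [4], tensors $X^{(1)},\dots,X^{(L)}$ of order $D-1$ share their factors, and each has its own unrestricted core. The objective is the sum of the $L$ squared errors. The covariance matrices are those of Eq.(10), formed for each $X^{(\ell)}$ with the shared $U_s$ and summed over $\ell$. Define $U_t$ and $T_t$ from these sums.

**Corollary 5** *For real data and $1\le k_t\le n_t$, the optimal D-1 error lies between $T_1$ and $T_1+\cdots+T_{D-1}$.*

*Proof.* Stack the data along a last index and apply Theorem 4 with $k_D=n_D=L$. The last factor is square, so it can be multiplied into the core and replaced by the identity. The two minimization problems therefore have the same value. Their first $D-1$ covariance matrices agree, and $T_D$ is an empty sum. □

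The case $D=4$ is Theorem 4 of [4]. The case $D=3$ is the two-factor problem of [5].

## 4. Relation to earlier proofs

### 4.1. Upper bound

Let $P_1,P_2,P_3$ act on tensors by applying $UU^T,VV^T,WW^T$ to the respective indices. The proof through [18, Theorem 5.1] starts from

$$X-P_3P_2P_1X=(I-P_1)X+(I-P_2)P_1X+(I-P_3)P_2P_1X. \tag{11}$$

It shows that the three terms are pairwise orthogonal, because the $P_t$ are commuting orthogonal projectors. It then replaces the projected tensors by partial cores, and evaluates each term as the truncation error of an unfolded partial core. This chain is laid out in [1, §3], and the orthogonality step is written out in [12, §C.1]. To reach Theorem 1, one also identifies the Gram matrices of those unfoldings with $G$ and $H$. An induction on the indices, in the manner of [15], does the same work one index at a time.

Our three differences in Eq.(7) are the squared norms of the three terms in Eq.(11), and $\operatorname{tr}G$, $\operatorname{tr}H$ are the squared norms of the partial cores. So the accounting of the error is that of [18], and Proposition 2 is the formula stated as Proposition 3 in [4]. Eq.(8) is also standard [13, §4.2]. The saving is that Eq.(6) comes straight from the definitions. We then add numbers instead of tensors, so there are no cross terms between stages, and no stage has to be interpreted as an approximation problem.

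The earlier argument of [3, Property 10] is also short, but it uses the unreduced covariance matrices and does not give Theorem 1. For $X=\operatorname{diag}(2,1)$ and $k_1=k_2=1$, its bound is 2, while the upper bound of Theorem 1 is 1.

### 4.2. Lower bound

The lower bound contains the optimality half of Eq.(1), so citing the Eckart-Young theorem only moves the work elsewhere. That theorem is commonly derived from Weyl's singular value inequalities (see [16]) or from von Neumann's trace inequality [2, §3.1.3].

The usual elementary proof, which amounts to proving Fan's maximum principle [8], has four steps:

1) Reduce to the case where $A$ has orthonormal columns.

2) Solve the least squares problem for $Y$.

3) Show that the weights $c_m=\|A^T\mathbf u_m\|^2$ lie in $[0,1]$ and sum to $k_1$.

4) Maximize $\sum_mc_m\lambda^F_m$ over such weights.

Proposition 3 replaces these by the choice of the $\mathbf z_m$ and the single chain in Eq.(9), where the eigenvalues are compared term by term.

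This device has classical sources. With the single vector $\mathbf z_{k_1+1}$, it is the textbook proof of the spectral norm version of Eq.(1) [9]. Choosing orthonormal vectors from nested subspaces to bound a sum of eigenvalues goes back to Wielandt [19] and to Hersch and Zwahlen [11]. We claim no priority for it as a matrix argument.

| | standard proof | this proof |
|---|---|---|
| intermediate tensors | projections and partial cores | none |
| cross terms between stages | shown to vanish | do not arise |
| each discarded sum | a matrix truncation error | a difference of two numbers |
| lower bound | Eckart-Young, via Weyl, von Neumann or Fan | dimension count and Bessel |

Table 1. What the two proofs of Theorem 1 use.

## 5. Conclusion

We have given a self-contained proof of the error bounds of Ding, Huang and Luo for real tensors with unrestricted core. The discarded eigenvalue sums telescope because each covariance matrix has as its trace what the previous one retained. No factorization can beat the first sum, because each discarded eigenvalue of $F$ is matched by its own direction that the factorization misses entirely. The same two observations handle any number of factors and the D-1 factorization.
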